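\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bSi}{\bm{\Sigma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
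\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\title[Polynomial-time EM algorithms]{Polynomial-time EM algorithms for\\ bounded convex polynomial programs of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Asai and Gotoh showed that optimization problems with polynomial objectives can be approached by EM (Expectation--Maximization) algorithms, and left open whether this can be done efficiently. We show that it can for convex problems, by employing a normal distribution whose covariance is estimated along with its mean. Consider a polynomial objective over a convex set defined by a polynomial matrix inequality, all of fixed degree. Suppose that the objective is convex and the constraint is concave on that set, and that a strictly feasible point and an enclosing ball are given. We construct an explicit positive polynomial weight for which the ordinary EM algorithm, from an explicit starting point, finds a feasible $\epsilon$-optimal solution in time polynomial in the input size and $\ln(1/\epsilon)$. Every iteration is a closed-form natural gradient step of constant size. Linear, convex quadratic, and semidefinite programs satisfying these assumptions are special cases. For a monotone linear complementarity problem of size $n$ with a centered starting point, a second normal model needs only $O(\sqrt n\ln(n/\epsilon))$ iterations, each consisting of one weighted least squares problem and a componentwise update.
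\end{abstract}

\maketitle

\section{Introduction}

The EM algorithm of Dempster, Laird, and Rubin \cite{DLR} is valued because its steps are often explicit and improve the likelihood without a line search. It is also known for being slow. Asai and Gotoh \cite{AG} carried it over to problems with no statistical content. They write the function to be minimized as $-\ln\E[G(\bX)]$ for an artificial random vector $\bX$ and a positive weight $G$. For polynomial objectives over rectangles and simplices, this yields natural gradient descent with a constant step size. They left open whether the scheme can produce efficient algorithms, and how it is related to interior point methods.

The difficulty is visible in two variables. Apply their binomial algorithm to the minimization of $F(\bth)=\theta_1+\epsilon\theta_2$ over $[0,1]^2$, starting at the center. Its update is
\[
\theta_2\gets\theta_2-\frac{\epsilon\,\theta_2(1-\theta_2)}{m_2(K-F(\bth))},\qquad m_2\geq1,\quad K>1+\epsilon .
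\]
Since $F$ does not increase, $K-F>1/2$, and $\theta_2$ moves by at most $\epsilon/2$ per iteration. At least $1/(2\epsilon)$ iterations are thus needed to reach $F\leq\epsilon/4$. This is exponential in the number of digits of the data.

This paper shows that the same scheme, with other distributions and weights, contains polynomial-time algorithms. Table \ref{tbl} compares the results with those of \cite{AG}. Row (iii), which is Theorem \ref{thm:main}, covers convex polynomial programs of fixed degree with a known interior point and enclosing ball, including semidefinite programs. Row (iv), which is Theorem \ref{thm:lcp}, treats linear and convex quadratic programs in centered complementarity form, and attains the iteration bound of short-step interior point methods.

\begin{table}[h]
\centering\small
\caption{Iterations for accuracy $\epsilon$. Rows (i) and (ii) refer to algorithms of \cite{AG}. In (iii), $N$ is the dimension of the model and $\kappa$ bounds the normalized data.}
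\label{tbl}
\begin{tabular}{ccccc}
\hline
 & problem & distribution & natural grad. & iterations\\
 & & & w/ const.\ step & \\
\hline
(i) & polynomial, rectangle & binomial & yes & $\Omega(1/\epsilon)$, worst case\\
(ii) & convex quadratic & Poisson$+$normal (const.\ cov.) & no & $O(1/\epsilon)$\\
(iii) & convex, degree $k$ & normal (unknown cov.) & yes & $N^{c(k)}\ln(\kappa/\epsilon)$\\
(iv) & convex quadratic & normal (unknown variances) & yes & $O(\sqrt n\ln(n/\epsilon))$\\
\hline
\end{tabular}
\end{table}

In both results the model is fixed once, does not depend on $\epsilon$, and is fitted by the unmodified EM algorithm. Unlike in \cite{AG}, the parameters include more than the decision variables, and the negative log-likelihood is a potential function rather than a transform of the objective. The estimated covariance supplies the local metric, and estimated variances take the place of the barrier parameter. We do not improve the best known complexity of these optimization problems. The contribution is that closed-form EM iterations can solve them in polynomial time, which to our knowledge was not known even for linear programs.

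\medskip
\paragraph{\it Relations to existing works}
Monotone updates for expectations of positive weights go back to Baum and Eagon \cite{BE}; see also Dayan and Hinton \cite{DH}. The EM-like barrier and proximal methods of \cite{Lange,Teboulle}, which underlie row (ii), require a nonlinear subproblem at each iteration. General bounds for EM in exponential families are sublinear \cite{KKS}, and the bound of \cite{SV} for damped iteratively reweighted least squares is polynomial in $1/\epsilon$. Meng \cite{Meng} asked which surrogate methods admit an EM interpretation. Our concern is different: we prescribe a normal sample as the complete data and require both steps to be explicit.

Polynomial-time solvability of the problems themselves follows from the ellipsoid method \cite{GLS}; see \cite{SSW} for convex polynomials over unbounded polyhedra. We take the use of a potential function from Karmarkar \cite{Karmarkar}, and the tracking of a central path in a small neighborhood from \cite{Renegar,KMY,NN}. Exponential families also enter interior point methods through the entropic barrier \cite{BuE,AH}, whose evaluation requires integration over the feasible set.

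Adding scale parameters to speed up EM is the idea of parameter expansion \cite{LRW}. Natural gradient updates of a normal mean and covariance are standard in evolution strategies \cite{OAAH}, and were analyzed for convex quadratic objectives in \cite{Akimoto}. The averaged optimality conditions in Section \ref{sec:poly}, and the convexity argument used for them, are modeled on Gaussian variational inference \cite{OA,CB}.

\medskip
\paragraph{\it Structure of the paper}
Section \ref{sec:scheme} specializes the EM scheme to normal distributions with unknown covariance. Section \ref{sec:track} gives a condition under which steps of constant size follow a path. Sections \ref{sec:poly} and \ref{sec:lcp} treat rows (iii) and (iv) of Table \ref{tbl}, and Section \ref{sec:end} concludes. The proofs are collected in the appendix.

\medskip
\paragraph{\it Notation}
Vectors and matrices are written in bold, and $[n]:=\{1,\ldots,n\}$. The space of symmetric $n\times n$ matrices is $\mathbb{S}^n$, with the semidefinite order $\succeq$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The closed unit ball of $\R^p$ is $\B$. The adjoint of a linear map $J$ is $J^*$.

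\section{EM scheme with normal distributions of unknown covariance}\label{sec:scheme}

Partition the coordinates of $\R^N$ into blocks, some of which are declared \emph{centered}. The parameter is $\bth=(\bmu,\bSi)$, where $\bSi\succ\bm O$ is block diagonal and $\bmu$ vanishes on the centered blocks. We write $[\bm A]_{\rm b}$ for the block diagonal part of a matrix $\bm A$. Let $\bX=(\bX_1,\ldots,\bX_m)$ be an independent sample from $\mathrm N(\bmu,\bSi)$, with joint density $p_{\bx}(\bth)$.

Let $\Xi\subset\R^{mN}$ be a linear subspace. Let $G:\Xi\to[0,\infty)$ be continuous, of polynomial growth, and not identically zero. Put
\begin{equation}\label{eq:f}
f(\bth):=-\ln\int_\Xi G(\bx)p_{\bx}(\bth)\,\mathrm d\bx .
\end{equation}
For $\Xi=\R^{mN}$ this is the setting of \cite{AG}, in which nothing is observed. A proper subspace means that some linear functions of the sample are observed to be zero.

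At the current parameter $\bth$, the E-step forms the density $q_{\bx}\propto G(\bx)p_{\bx}(\bth)$ on $\Xi$. The M-step returns the maximizer $\bth^+$ of $\E_q[\ln p_{\bX}(\cdot)]$. No sample is ever drawn.

To measure steps we use local coordinates. Let $\bxi=(\bh,\bD)$, where $\bh$ vanishes on the centered blocks and $\bD$ is symmetric and block diagonal. Define
\[
\bth\oplus\bxi:=\big(\bmu+\bSi^{1/2}\bh,\ \bSi^{1/2}(\bI+\bD)^2\bSi^{1/2}\big),\qquad
\|\bxi\|^2:=\|\bh\|^2+2\|\bD\|_F^2 .
\]
This norm is given by the Fisher information of one sample point. We denote by $\grad f(\bth)$ the gradient of $\bxi\mapsto f(\bth\oplus\bxi)$ at $\bxi=\bm0$ with respect to the corresponding inner product.

\begin{proposition}\label{prop:step}
Suppose that $\Xi=\R^{mN}$ or that $\|\grad f(\bth)\|\leq m/2$. Then the EM update is
\begin{equation}\label{eq:update}
\bmu^+=\bmu-\frac1m\bSi\nabla_{\bmu}f,\qquad
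\bSi^+=\bSi-\frac2m\bSi(\nabla_{\bSi}f)\bSi-\big[(\bmu^+-\bmu)(\bmu^+-\bmu)^\top\big]_{\rm b},
\end{equation}
where the gradients are taken within the parameter space. Moreover, $\bth^+=\bth\oplus\bxi$ for some $\bxi$ satisfying
\begin{equation}\label{eq:local}
\big\|\bxi+m^{-1}\grad f\big\|\leq5\big\|m^{-1}\grad f\big\|^2 .
\end{equation}
\end{proposition}
See Appendix \ref{app:step} for the proof. In the moment coordinates $(\bmu,\bSi+[\bmu\bmu^\top]_{\rm b})$, formula \eqref{eq:update} is exactly the natural gradient step of unit size for the whole sample, as in \cite[Theorem 3.3]{AG}.

\section{Path following with a constant step size}\label{sec:track}

We will arrange that $f$ is, exactly or approximately, a multiple of $\Pi-\delta\chi$ plus a constant. The function $\Pi\geq0$ vanishes on a path leading to a solution, and $\chi$ measures progress along that path.

\begin{definition}\label{def:reg}
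Let $\Lambda\geq2$ and let $\mathcal O$ be a set of parameters. The triple $(\Pi,\chi,\mathcal O)$ is \emph{$\Lambda$-regular} if the following hold for every $\bth\in\mathcal O$ with $\Pi(\bth)\leq\Lambda^{-2}$.
\begin{enumerate}
\item[(a)] On the ball $\|\bxi\|\leq1/\Lambda$, we have $\bth\oplus\bxi\in\mathcal O$ and $\Pi(\bth\oplus\bxi)=\|\bR(\bxi)\|^2$ for a smooth map $\bR$ into a Euclidean space.
\item[(b)] On this ball, the first and second derivatives of $\Phi(\bxi):=(\bR(\bxi),\chi(\bth\oplus\bxi))$ have norm at most $\Lambda$.
\item[(c)] The derivative $\Phi'(\bm0)$ is invertible and $\|\Phi'(\bm0)^{-1}\|\leq\Lambda$.
\end{enumerate}
\end{definition}

Given $\delta>0$, put $\Psi:=\Pi-\delta\chi$ and $\mathcal N:=\{\bth\in\mathcal O\mid\Pi(\bth)\leq4\delta^2\Lambda^4\}$.

\begin{proposition}\label{prop:track}
Let $(\Pi,\chi,\mathcal O)$ be $\Lambda$-regular, $0<\delta\leq1/(2\Lambda^3)$, and $0<\alpha\leq1/(16\Lambda^2)$. Then
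\begin{equation}\label{eq:gradbound}
\|\grad\Pi\|\leq4\delta\Lambda^3,\qquad\|\grad\Psi\|\leq5\delta\Lambda^3\qquad\text{on }\mathcal N.
\end{equation}
Suppose that $\bth^{(0)}\in\mathcal N$ and that, whenever $\bth^{(t)}\in\mathcal N$,
\begin{equation}\label{eq:inexact}
\bth^{(t+1)}=\bth^{(t)}\oplus\big(-\alpha(\grad\Psi(\bth^{(t)})+\bm e^{(t)})\big),\qquad\|\bm e^{(t)}\|\leq\frac{\delta}{4\Lambda}.
\end{equation}
Then, for all $t\geq0$, we have $\bth^{(t)}\in\mathcal N$ and
\[
\chi(\bth^{(t)})\geq\chi(\bth^{(0)})-\frac{\Pi(\bth^{(0)})}{\delta}+\frac{\alpha\delta}{2\Lambda^2}\,t .
\]
\end{proposition}
See Appendix \ref{app:track} for the proof. The work in the next two sections is to find triples that can be realized by \eqref{eq:f} and for which $\Lambda$ does not depend on the numerical data of the problem.

\section{Minimization of a convex polynomial over a convex set}\label{sec:poly}

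Let $F:\R^p\to\R$ and $\bS:\R^p\to\mathbb S^n$ be polynomial maps of degree at most $k$, where $k\geq2$. We consider
\begin{equation}\label{eq:P}
\begin{array}{|ll}
\underset{\by\in\R^p}{\mbox{minimize}} & F(\by)\\
\mbox{subject to} & \bS(\by)\succeq\bm O .
\end{array}
\end{equation}
Denote the feasible set by $\mathcal K$ and the optimal value by $F^\star$. We assume the following.
\begin{enumerate}
\item[(A1)] The set $\mathcal K$ is convex. The functions $F$ and $-\bm a^\top\bS(\cdot)\bm a$, $\bm a\in\R^n$, are convex on $\mathcal K$.
\item[(A2)] We have $\bS(\bm0)\succ\bm O$ and $\mathcal K\subset\B$. The absolute values of the coefficients of $F$ sum to at most one.
\end{enumerate}
A diagonal $\bS$ describes $n$ scalar constraints, and an affine $\bS$ describes a spectrahedron. Convexity outside $\mathcal K$ is not required.

Let $\kappa\geq2$ be an integer bounding both $\|\bS(\bm0)^{-1}\|$ and the sum of the norms of the coefficient matrices of $\bS$. If a strictly feasible point and an enclosing ball are given, (A2) is obtained by translation and scaling. For fixed $k$ and rational data, $\ln\kappa$ and the logarithms of the scaling factors can then be taken polynomial in the input size.

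\subsection{Choice of the distribution and the weight}

We use three blocks, of sizes $p$, $n+1$, and $1$, so that $N=p+n+2$. Their distributions are
\[
\mathrm N(\bmu,\bSi),\qquad\mathrm N(\bm0,\bY),\qquad\mathrm N(0,\tau).
\]
In this section $\bmu$ and $\bSi$ refer to the first block only, and $\bth=(\bmu,\bSi,\bY,\tau)$. The mean $\bmu$ is the decision variable, $\bY$ is a Lagrange multiplier, and $1/\tau$ is a barrier parameter. Put
\[
\bS_\tau(\by):=\diag\big(\bS(\by),\,\tau-\|\by\|^2\big),\qquad
L(\by):=\tau F(\by)-\tr\big(\bY\bS_\tau(\by)\big).
\]
The additional diagonal entry provides an explicit starting point. It imposes no restriction on $\mathcal K$ once $\tau\geq1$.

The Hessian of a convex polynomial at a single point does not tell how far one may move. For instance, the second derivative of $-\ln(1-y^4)$ vanishes at zero. We therefore average the optimality conditions over an ellipsoid. Let $\bU$ be uniform on $\B$ and $\bV:=\bmu+\bSi^{1/2}\bU$. Define
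\begin{gather*}
\bar{\bS}:=\E[\bS_\tau(\bV)],\qquad
\bar{\bS}_i:=\E[\partial_i\bS_\tau(\bV)],\qquad
\bm\Gamma:=\big(\tr(\bY\bar{\bS}_i\bY\bar{\bS}_j)\big)_{i,j\in[p]},\\
\bm g:=\E[\nabla L(\bV)],\qquad
\bm T:=\E\big[\nabla L(\bV)(\bV-\bmu)^\top\big]+\bm\Gamma\bSi .
\end{gather*}
For a constant $\gamma>0$, let
\begin{equation}\label{eq:Pi}
\Pi(\bth):=\tr\big[(\bY\bar{\bS}-\bI)^2\big]+\bm g^\top\bSi\bm g+\tr\big[(\bm T-\gamma\bI)^2\big].
\end{equation}
The first two terms measure centrality and stationarity. The third asks the covariance to be inversely proportional to the averaged curvature.

Let $\hat{\bth}=(\hat{\bmu},\hat{\bSi},\hat{\bY},\hat\tau)$ be the maximum likelihood estimate computed from $\bx$. It consists of the sample mean and covariance of the first block and the sample second moments of the other two. We take $\Xi=\R^{mN}$ and
\begin{equation}\label{eq:G}
G(\bx):=\hat\tau\,\Big(1-\frac{\Pi(\hat{\bth})}{\delta}+\frac{\Pi(\hat{\bth})^2}{\delta^2}\Big).
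\end{equation}
This weight is positive outside the null set $\{\hat\tau=0\}$. Near the path it imitates $\hat\tau\exp(-\Pi(\hat{\bth})/\delta)$. Far from the path it behaves quite differently, but the iterates will not go there.

\begin{proposition}\label{prop:closed}
The weight \eqref{eq:G} is a polynomial in $\bx$. Its expectation $\mathcal G(\bth):=\E_{p_{\bx}(\bth)}[G(\bX)]$ is a polynomial of degree $O(k)$ in $\bth$. For fixed $k$ and rational data, the coefficients of $\mathcal G$ are rational and can be computed in time polynomial in $N$ and the bit lengths of $F,\bS,\gamma,\delta,m$.
\end{proposition}
See Appendix \ref{app:closed} for the proof. Thus the update in Algorithm \ref{alg:poly} is a fixed rational map. It involves no subproblem, and not even a linear system. The construction of the weight involves no optimization either: $G$ is a polynomial of degree at most eight in the coefficients of $F$ and $\bS$.

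\begin{algorithm}[h]
\caption{EM algorithm for the convex polynomial program \eqref{eq:P}}
\label{alg:poly}
\begin{algorithmic}[1]
\State Given $\gamma,\delta,m,s$, set $\bmu\gets\bm0$, $\bSi\gets(p+2)s\bI$, $\bY\gets\diag\big(\bS(\bm0)^{-1},\gamma/(2s)\big)$, $\tau\gets(p+2/\gamma)s$.
\Repeat
\State Update the three blocks simultaneously by \eqref{eq:update} with $f=-\ln\mathcal G$.
\Until{$\tau\geq N/\epsilon$}
\end{algorithmic}
\end{algorithm}

\subsection{Polynomial-time convergence}

Let $\mathcal O:=\{\bth\mid\bmu+\bSi^{1/2}\B\subset\mathcal K\}$. The main estimate is that the averaged conditions are well conditioned in the Fisher metric, whatever the coefficients of the problem are.

\begin{proposition}\label{prop:regular}
Assume (A1) and (A2). There are positive integers $c_1,c_2$, depending only on $k$, such that $(\Pi,\ln\tau,\mathcal O)$ is $\Lambda$-regular for $\gamma=N^{-c_1}$ and $\Lambda=N^{c_2}$. Moreover, every $\bth\in\mathcal O$ with $\Pi(\bth)\leq\Lambda^{-2}$ satisfies
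\[
\bS(\bmu)\succ\bm O,\qquad\tr\big(\bY\bS_\tau(\bm0)\big)\leq4(N+\tau),\qquad
F(\bmu)-F^\star\leq\frac N\tau\quad\text{if }\tau\geq1 .
\]
\end{proposition}
See Appendix \ref{app:regular} for the proof.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Take $\gamma$ and $\Lambda$ from Proposition \ref{prop:regular}, and put $\delta=10^{-3}\Lambda^{-8}$. There are positive integers $c_3,c_4,c_5$, depending only on $k$, such that the EM sequence of Algorithm \ref{alg:poly} with $m=N^{c_3}$ and $s=(N\kappa)^{-c_4}$ has the following properties.
\begin{enumerate}
\item[(a)] Every mean $\bmu^{(t)}$ is strictly feasible.
\item[(b)] For every $\epsilon\in(0,1]$ and every $t\geq N^{c_5}\ln(\kappa/\epsilon)$, we have $\tau^{(t)}\geq N/\epsilon$. This inequality implies $F(\bmu^{(t)})-F^\star\leq\epsilon$.
\item[(c)] For fixed $k$ and rational data, (a) and (b) remain true if the $t$-th iterate is rounded to a suitable number $O(t+\ln(N\kappa))$ of binary places, $t\geq1$. The algorithm then runs in time polynomial in $N$, the bit length of the data, and $\ln(\kappa/\epsilon)$.
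\end{enumerate}
\end{theorem}
See Appendix \ref{app:main} for the proof.

\section{Linear and convex quadratic programs}\label{sec:lcp}

The exponent in Theorem \ref{thm:main} is large. In this section a different weight gives a sample size, and hence a step size, that is an absolute constant. We consider the monotone linear complementarity problem
\begin{equation}\label{eq:LCP}
\bm s=\bm M\by+\bm b,\qquad\by,\bm s\geq\bm0,\qquad\by^\top\bm s=0,
\end{equation}
where $\bm M\in\R^{n\times n}$ and $\bm M+\bm M^\top\succeq\bm O$. The optimality conditions of linear and convex quadratic programs can be written in this form. We assume that the problem is \emph{centered}, meaning that $\bm M\bm1+\bm b=\bm1$. Remark \ref{rem:embed} explains how to arrange this.

We use $N=3n$ blocks of size one, all with unknown means, so that $\bSi=\diag(\bm v)$. Let
\[
\mathcal L:=\{(\by,\ \bm M\by+\tau\bm b,\ \tau\bm1)\mid\by\in\R^n,\ \tau\in\R\}\subset\R^{3n},
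\]
and write $\mathcal L=\ker\bm A$ with $\bm A$ of full row rank. Let $m\geq14$ and put $\bX'_l:=(\bX_{2l+3}-\bX_{2l+4})/\sqrt2$ for $l\in[5]$. The subspace $\Xi$ is defined by the observations
\[
\bx_1,\bx_2\in\mathcal L,\qquad\bx_3=\bx_2'=\bm0,\qquad x'_{5,i}=0\quad(i\in[2n]).
\]
The weight is
\begin{equation}\label{eq:G2}
\begin{split}
G(\bx):={}&\det\big(\bm A\diag(\bx'_1)^2\bm A^\top\big)\prod_{i\in[3n]}x_{4,i}^2\\
&\times\prod_{j\in[n]}\Big(1-\cos\big(x'_{3,j}x'_{3,n+j}+x'_{4,j}x'_{4,n+j}\big)\Big)\,\big|x'_{5,2n+j}\big|^{2\delta/\sqrt n}.
\end{split}
\end{equation}
The purpose of the determinant is to cancel the normalizing factor produced by the first two observations. Define
\[
a(w):=\frac{w-1}2-\ln\frac{1+w}2,\qquad b(w):=\ln\frac{1+w}{2\sqrt w}.
\]
Both functions are nonnegative and vanish only at $w=1$.

\begin{proposition}\label{prop:lcp}
For this model, $f=\Pi-\delta\chi+\mathrm{const}$, where
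\begin{gather}
\Pi(\bth):=\min_{\bz\in\mathcal L}\sum_{i\in[3n]}\frac{(z_i-\mu_i)^2}{v_i}
+\sum_{i\in[3n]}a\Big(\frac{\mu_i^2}{v_i}\Big)+\sum_{j\in[n]}b(v_jv_{n+j}),\label{eq:Pi2}\\
\chi(\bth):=\frac1{\sqrt n}\sum_{j\in[n]}\ln v_{2n+j}.\nonumber
\end{gather}
The update \eqref{eq:update} is the one displayed in Algorithm \ref{alg:lcp}.
\end{proposition}
See Appendix \ref{app:lik} for the proof.

\begin{algorithm}[h]
\caption{EM algorithm for the centered complementarity problem \eqref{eq:LCP}}
\label{alg:lcp}
\begin{algorithmic}[1]
\State Set $\bmu\gets\bm1$, $\bm v\gets\bm1$, and $\lambda_{2n+j}\gets-2\delta/\sqrt n$ for $j\in[n]$.
\Repeat
\State $\bz\gets\arg\min_{\bz\in\mathcal L}\sum_i(z_i-\mu_i)^2/v_i$, and report $(\by,\bm s)\gets(z_1,\ldots,z_{2n})/z_{3n}$.
\State $\lambda_j,\lambda_{n+j}\gets(v_jv_{n+j}-1)/(v_jv_{n+j}+1)$ for $j\in[n]$.
\State For $i\in[3n]$, with $\nu_i:=(\mu_i^2-v_i)/(\mu_i^2+v_i)$, compute
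\[
\mu_i^+=\mu_i+\frac{2(z_i-\mu_i)-\nu_i\mu_i}{m},\qquad
v_i^+=v_i+\frac{2(z_i-\mu_i)^2+\nu_i\mu_i^2-\lambda_iv_i}{m}-(\mu_i^+-\mu_i)^2 .
\]
\State $(\bmu,\bm v)\gets(\bmu^+,\bm v^+)$.
\Until{$\by^\top\bm s\leq\epsilon$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lcp}
There are absolute constants $m\in\mathbb N$ and $\delta,c>0$ with the following property. For every centered monotone problem \eqref{eq:LCP}, Algorithm \ref{alg:lcp} generates the EM sequence of the above model, and the pair reported after $t$ updates satisfies
\[
\by^{(t)},\bm s^{(t)}>\bm0,\qquad\bm s^{(t)}=\bm M\by^{(t)}+\bm b,\qquad
(\by^{(t)})^\top\bm s^{(t)}\leq2n\exp\big(-ct/\sqrt n\big).
\]
\end{theorem}
See Appendix \ref{app:lcp} for the proof.

\begin{remark}\label{rem:embed}
A solvable problem with a known bound on some solution can be centered with one artificial variable, as in \cite{KMY}. Scale $(\bm M,\bm b)$ so that $\|\bm M\|\leq1/2$. Then scale $\bm b$ so that a solution $(\by^\star,\bm s^\star)$ has entries at most $1/2$. With $\bm r:=\bm1-\bm M\bm1-\bm b$, the data
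\[
\begin{pmatrix}\bm M&\bm r\\-\bm r^\top&0\end{pmatrix},\qquad
\begin{pmatrix}\bm b\\1+\bm r^\top\bm1\end{pmatrix}
\]
are monotone and centered. Put $\bm a:=\bm1-\by^\star$. Then $\bm r^\top\bm a=(\bm1-\bm s^\star-\bm M\bm a)^\top\bm a\geq0$, so $(\by^\star,0)$ solves the enlarged problem with last slack at least one. By monotonicity, the artificial variable of any feasible pair is at most its complementarity gap. A gap of $\epsilon$ therefore gives a residual of norm at most $\epsilon\|\bm r\|$ in the scaled original equation.
\end{remark}

\section{Concluding remarks}\label{sec:end}

We have shown that the EM scheme of \cite{AG} contains polynomial-time interior point methods. For convex polynomial programs of fixed degree with a known interior point and enclosing ball, a normal sample and a polynomial weight suffice. For linear and convex quadratic programs in centered complementarity form, EM attains the classical short-step iteration bound.

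The results have limits. The weights are designed for the purpose, and the guarantees concern the prescribed starting points. The exponents in Theorem \ref{thm:main} and the constants in Theorem \ref{thm:lcp} have not been optimized, and we make no claim about practical speed. It remains open whether a closed-form EM algorithm with normal complete data attains the square-root iteration bound for semidefinite programs, and whether one converges in polynomial time from every starting point.

\begin{thebibliography}{99}

\bibitem{AH} J.~Abernethy and E.~Hazan. Faster convex optimization: simulated annealing with an efficient universal barrier. In \emph{Proc. ICML}, 2016.

\bibitem{Akimoto} Y.~Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. In \emph{Proc. GECCO}, 2012.

\bibitem{AG} K.~Asai and J.~Gotoh. EM algorithms for optimization problems with polynomial objectives. arXiv preprint, 2024.

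\bibitem{BE} L.~E. Baum and J.~A. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. \emph{Bull. Amer. Math. Soc.}, 73:360--363, 1967.

\bibitem{BuE} S.~Bubeck and R.~Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.}, 44:264--276, 2019.

\bibitem{CB} E.~Challis and D.~Barber. Gaussian Kullback--Leibler approximate inference. \emph{J. Mach. Learn. Res.}, 14:2239--2286, 2013.

\bibitem{DH} P.~Dayan and G.~E. Hinton. Using expectation-maximization for reinforcement learning. \emph{Neural Comput.}, 9:271--278, 1997.

\bibitem{DLR} A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. Ser. B}, 39:1--38, 1977.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

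\bibitem{Karmarkar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4:373--395, 1984.

\bibitem{KMY} M.~Kojima, S.~Mizuno, and A.~Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. \emph{Math. Program.}, 44:1--26, 1989.

\bibitem{KKS} F.~Kunstner, R.~Kumar, and M.~Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. In \emph{Proc. AISTATS}, 2021. arXiv:2011.01170.

\bibitem{Lange} K.~Lange. An adaptive barrier method for convex programming. \emph{Methods Appl. Anal.}, 1:392--402, 1994.

\bibitem{LRW} C.~Liu, D.~B. Rubin, and Y.~N. Wu. Parameter expansion to accelerate EM: the PX-EM algorithm. \emph{Biometrika}, 85:755--770, 1998.

\bibitem{Meng} X.-L. Meng. Discussion of ``Optimization transfer using surrogate objective functions.'' \emph{J. Comput. Graph. Statist.}, 9:35--43, 2000.

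\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{OAAH} Y.~Ollivier, L.~Arnold, A.~Auger, and N.~Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. \emph{J. Mach. Learn. Res.}, 18(18):1--65, 2017.

\bibitem{OA} M.~Opper and C.~Archambeau. The variational Gaussian approximation revisited. \emph{Neural Comput.}, 21:786--792, 2009.

\bibitem{Renegar} J.~Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Math. Program.}, 40:59--93, 1988.

\bibitem{SSW} L.~Slot, D.~Steurer, and M.~Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv preprint, 2025.

\bibitem{SV} D.~Straszak and N.~K. Vishnoi. Iteratively reweighted least squares and slime mold dynamics: connection and convergence. \emph{Math. Program.}, 194:685--717, 2022.

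\bibitem{Teboulle} M.~Teboulle. Convergence of proximal-like algorithms. \emph{SIAM J. Optim.}, 7:1069--1083, 1997.

\end{thebibliography}

\appendix

\section{Proofs of the propositions and theorems}

\subsection{Proof of Proposition \ref{prop:step}}\label{app:step}

Fix $\bth$, put $\bm Z_l:=\bSi^{-1/2}(\bX_l-\bmu)$, and let
\[
\bze:=\Big(\frac1m\sum_{l\in[m]}\bm Z_l,\ \frac1{2m}\sum_{l\in[m]}[\bm Z_l\bm Z_l^\top-\bI]_{\rm b}\Big),
\]
with the centered blocks of the first component replaced by zero. The derivative of $\ln p_{\bX}(\bth\oplus\bxi)$ at $\bm0$ in the direction $\bxi$ is $m\langle\bze,\bxi\rangle$. The normal moments, and differentiation of \eqref{eq:f} under the integral, give
\begin{equation}\label{eq:score}
\E_p[\bze]=\bm0,\qquad\E_p\big[\langle\bze,\bxi\rangle\bze\big]=\frac{\bxi}m,\qquad\E_q[\bze]=-\frac1m\grad f .
\end{equation}

Whenever the square root exists, define
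\[
\iota(\bh,\bD):=\big(\bh,\ (\bI+\bm\Delta)^{1/2}-\bI\big),\qquad\bm\Delta:=2\bD-[\bh\bh^\top]_{\rm b}.
\]
The complete-data estimate is $\hat{\bth}=\bth\oplus\iota(\bze)$. The complete-data log-likelihood is affine in $\bze$. Hence the M-step returns $\bth\oplus\iota(\E_q[\bze])$, provided that the corresponding matrix $\bI+\bm\Delta$ is positive definite. Since
\[
\grad f=\big(\bSi^{1/2}\nabla_{\bmu}f,\ \bSi^{1/2}(\nabla_{\bSi}f)\bSi^{1/2}\big),
\]
this is \eqref{eq:update}.

If $\Xi=\R^{mN}$, positive definiteness holds because $q$ has a density on $\R^{mN}$. In the other case it follows from $\|\bm\Delta\|_F\leq\sqrt2\,r+r^2<1$, where $r=\|(\bh,\bD)\|\leq1/2$.

Finally, for $t\geq-1$ we have $|\sqrt{1+t}-1-t/2|\leq t^2/2$ and $|\sqrt{1+t}-1|\leq|t|$. Apply the first inequality to the eigenvalues of $\bm\Delta$ if $r\leq1$, and the second if $r>1$. This gives, on the whole domain of $\iota$,
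\begin{equation}\label{eq:iota}
\|\iota(\bxi)-\bxi\|\leq5\|\bxi\|^2 .
\end{equation}
Together with \eqref{eq:score}, this proves \eqref{eq:local}. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:track}}\label{app:track}

Let $\bth\in\mathcal N$, so that $\Pi(\bth)\leq\Lambda^{-2}$. We have
\[
\grad\Pi=\Phi'(\bm0)^*(2\bR(\bm0),0),\qquad\grad\Psi=\Phi'(\bm0)^*(2\bR(\bm0),-\delta).
\]
Their norms, denoted by $g_1$ and $g_2$, therefore satisfy
\[
2\sqrt\Pi/\Lambda\leq g_1\leq4\delta\Lambda^3,\qquad\delta/\Lambda\leq g_2\leq5\delta\Lambda^3 .
\]
This proves \eqref{eq:gradbound}. On the ball $\|\bxi\|\leq1/\Lambda$ we have $\|\bR\|\leq3/2$. So the Hessians of $\Pi$ and $\Psi$ in the coordinates $\bxi$ have norms at most $4\Lambda^2$ and $5\Lambda^2$.

The step \eqref{eq:inexact} equals $-\alpha(\grad\Pi+\bm e')$ with $\|\bm e'\|\leq\beta:=2\delta\Lambda$. Its norm is at most $3\alpha\leq1/\Lambda$, so $\bth^+\in\mathcal O$. Taylor's formula gives
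\begin{align*}
\Pi(\bth^+)&\leq\Pi-\alpha g_1^2+\alpha g_1\beta+2\Lambda^2\alpha^2(g_1+\beta)^2\\
&\leq\Pi-\frac\alpha4g_1^2+\frac{3\alpha}4\beta^2
\leq\Big(1-\frac\alpha{\Lambda^2}\Big)\Pi+3\alpha\delta^2\Lambda^2\leq4\delta^2\Lambda^4 .
\end{align*}
Thus $\bth^+\in\mathcal N$. Since $\|\bm e\|\leq g_2/4$, we also have
\[
\Psi(\bth^+)\leq\Psi-\frac34\alpha g_2^2+\frac52\Lambda^2\alpha^2\Big(\frac54g_2\Big)^2
\leq\Psi-\frac\alpha2g_2^2\leq\Psi-\frac{\alpha\delta^2}{2\Lambda^2}.
\]
Sum this over the iterations and use $\delta\chi=\Pi-\Psi\geq-\Psi$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:closed}}\label{app:closed}

The odd moments of $\bSi^{1/2}\bU$ vanish. By rotational invariance, its moments of order $2j$ are those of $\mathrm N(\bm0,\bSi)$ divided by $(p+2)(p+4)\cdots(p+2j)$. Normal moments are sums, over pairings, of products of entries of $\bSi$. Hence $\Pi$ is a polynomial of degree $O(k)$ in the at most $N^2$ entries of $\bth$. For fixed $k$, both $\Pi$ and \eqref{eq:G} can be expanded in these entries in polynomial time.

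The entries of $\hat{\bth}$ are polynomials of degree at most two in the averages $m^{-1}\sum_lX_{l,i}$ and $m^{-1}\sum_lX_{l,i}X_{l,i'}$. It remains to compute the expectation of a product of $j=O(k)$ such averages. Expand it as a sum over sample indices $(l_1,\ldots,l_j)$. The expectation of a term depends only on which indices coincide, and a pattern with $r$ distinct indices occurs $m(m-1)\cdots(m-r+1)$ times. Each pattern contributes a product of normal moments. The numbers of patterns and pairings depend only on $k$. \hfill$\Box$

\subsection{Two estimates for polynomials}\label{app:polys}

Here and in the next two subsections, $A\lesssim B$ means $A\leq N^cB$ for some $c$ depending only on $k$. The symbol $O_*(B)$ denotes a term whose norm is $\lesssim B$. Since $N\geq4$, factors depending only on $k$ are absorbed. Put $w(\bz):=(1-\|\bz\|^2)/2$.

\medskip
\noindent(P1) \emph{If $\psi$ is a polynomial of degree at most $k$ on $\R^p$, then $\max_\B|\psi|\lesssim\E[w(\bU)|\psi(\bU)|]$. Every coefficient of $\psi$ is $O_*(\max_\B|\psi|)$.}

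\medskip
Let $\bz_0\in\B$ and $t_j:=j/(2kp)$ for $0\leq j\leq k$. Lagrange interpolation along a segment gives
\[
|\psi(\bz_0)|\leq(2kp)^k\sum_j\big|\psi((1-t_j)\bz+t_j\bz_0)\big|\qquad(\bz\in\B).
\]
The map $\bz\mapsto\bz'=(1-t_j)\bz+t_j\bz_0$ sends $\B$ into itself and has Jacobian determinant at least $1/2$. By concavity, $w(\bz)\leq2w(\bz')$. Multiply the displayed inequality by $w(\bz)$, integrate over $\B$, and use $\E[w(\bU)]=1/(p+2)$. This proves the first claim. For the second, restrict $\psi$ to the at most $k$ variables of a given monomial and use equivalence of norms.

\medskip
\noindent(P2) \emph{Let a polynomial map of degree $O(k)$ between Euclidean spaces be bounded by $B$ on the unit ball. Then its homogeneous parts and its first two derivatives are $O_*(B)$ on that ball.}

\medskip
Compose the map with a unit linear functional, and restrict it to the span of the point and the two directions concerned. Equivalence of norms for polynomials in at most three variables proves the claim.

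\subsection{Proof of Proposition \ref{prop:regular}}\label{app:regular}

Let $0<\gamma\leq1/2$, and let $\bth\in\mathcal O$ satisfy $\Pi(\bth)\leq\gamma^4$. Until $\gamma$ is fixed at the end of Step 3, the implied constants do not depend on it.

\medskip
\noindent\emph{Step 1: normalization.}
For any factorizations $\bSi=\bm B\bm B^\top$ and $\bY=\bm C\bm C^\top$ by square matrices, put
\[
\bP(\bz):=\bm C^\top\bS_\tau(\bmu+\bm B\bz)\bm C,\qquad\phi(\bz):=\tau F(\bmu+\bm B\bz),\qquad\ell:=\phi-\tr\bP .
\]
Define $J:\R^p\to\mathbb S^{n+1}$ by $J\bh:=\E[\partial_{\bh}\bP(\bU)]$, where $\partial_{\bh}$ is the directional derivative. Matrix spaces carry the Frobenius inner product. Integration by parts on $\B$ gives
\[
\bm H:=\E[\nabla\ell(\bU)\bU^\top]=\E[w(\bU)\nabla^2\ell(\bU)],
\]
so $\bm H$ is symmetric. Moreover, $\bm B^\top\bm T\bm B^{-\top}=\bm H+J^*J$. It follows that $\Pi=\|\bR_1\|_F^2+\|\bR_2\|^2+\|\bR_3\|_F^2$, where
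\begin{equation}\label{eq:res}
\bR_1:=\E[\bP(\bU)]-\bI,\qquad\bR_2:=\E[\nabla\ell(\bU)],\qquad\bR_3:=\bm H+J^*J-\gamma\bI .
\end{equation}
Each of these has norm at most $\gamma^2$.

At $\bth$ we take $\bm B=\bSi^{1/2}$ and $\bm C=\bY^{1/2}$. Write the local coordinates blockwise as $\bxi=(\bh,\bD,\bW,\sigma)$. At $\bth\oplus\bxi$ we use the factors $\bm B(\bI+\bD)$ and $\bm C(\bI+\bW)$. The normalized polynomials there are
\begin{equation}\label{eq:pert}
\begin{split}
\bP_{\bxi}(\bz)&=(\bI+\bW)\big[\bP(\bh+(\bI+\bD)\bz)+(2\sigma+\sigma^2)\bm E\big](\bI+\bW),\\
\phi_{\bxi}(\bz)&=(1+\sigma)^2\phi(\bh+(\bI+\bD)\bz),
\end{split}
\end{equation}
where $\bm E:=\tau\bm C^\top\diag(\bm O,1)\bm C$. Substituting them into \eqref{eq:res} defines a polynomial map $\bR(\bxi)$ of degree $O(k)$ with $\Pi(\bth\oplus\bxi)=\|\bR(\bxi)\|^2$. This map does not involve the constant $\phi(\bm0)$.

\medskip
\noindent\emph{Step 2: bounds on the coefficients.}
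By (A1) and $\bth\in\mathcal O$, the functions $\phi$ and $-\bm a^\top\bP\bm a$ are convex on $\B$. Hence $\ell$ is convex on $\B$ and $\bm H\succeq\bm O$. The bound on $\bR_3$ gives
\begin{equation}\label{eq:HJ}
\tfrac12\gamma\bI\preceq\bm H+J^*J\preceq2\gamma\bI,\qquad\|J\|\leq\sqrt{2\gamma}.
\end{equation}
Apply (P1) to the polynomial $\tr\nabla^2\ell$, which is nonnegative on $\B$. We obtain $\max_\B\|\nabla^2\ell\|\lesssim\gamma$.

For a unit vector $\bm a$, the Hessians of $\phi$ and of $-\bm a^\top\bP\bm a$ lie between $\bm O$ and $\nabla^2\ell$ on $\B$. To see this, compute $\tr\bP$ in an orthonormal basis containing $\bm a$. By polarization and (P1),
\begin{equation}\label{eq:high}
\text{all coefficients of $\phi$ and $\bP$ of degree at least two are }O_*(\gamma).
\end{equation}
Also $\E[\nabla\phi(\bU)]=\bR_2+J^*\bI$. Combining this with \eqref{eq:HJ}, \eqref{eq:high}, and the bound on $\bR_1$, we find that
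\begin{equation}\label{eq:all}
\text{all coefficients of $\phi-\phi(\bm0)$ and $\bP-\bI$ are }O_*(\sqrt\gamma).
\end{equation}
There are $\lesssim1$ monomials. So, if $\gamma$ is a sufficiently small negative power of $N$,
\begin{equation}\label{eq:three}
\bP(\bz)\succ\bm O\quad\text{and}\quad|\phi(\bz)-\phi(\bm0)|\leq1\qquad\text{for }\|\bz\|\leq3 .
\end{equation}
In particular, $\bS(\bmu)\succ\bm O$, and $\bth\oplus\bxi\in\mathcal O$ for $\|\bxi\|\leq1$.

\medskip
\noindent\emph{Step 3: invertibility for fixed $\tau$.}
A dot denotes the derivative at $\bxi=\bm0$ in the direction $(\bh,\bD,\bW,0)$. Put
\[
d^2:=\|\bh\|^2+\|\bD\|_F^2,\qquad r:=\|\dot{\bR}\|,\qquad\bQ:=\nabla^2\ell(\bU)\succeq\bm O,\qquad\bm\eta:=\bh+\bD\bU .
\]
From \eqref{eq:pert}, \eqref{eq:HJ}, and \eqref{eq:high}, we have $\dot J=J\bD+O_*(\sqrt\gamma\|\bW\|+\gamma d)$. Differentiating \eqref{eq:res} then gives
\begin{align*}
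\dot{\bR}_1&=J\bh+2\bW+\bW\bR_1+\bR_1\bW+O_*(\gamma d),\\
\dot{\bR}_2&=\E[\bQ\bm\eta]-2J^*\bW+\bD\bR_2,\\
\dot{\bR}_3&=\E[\bQ\bm\eta\bU^\top]+\bD\bm H+\bD J^*J+J^*J\bD+O_*(\gamma\|\bW\|+\gamma^{3/2}d).
\end{align*}
Here we used $\E[\bU]=\bm0$, which shows that only the coefficients in \eqref{eq:high} contribute to $\E[\partial_{\bD\bU}\bP(\bU)]$ and to $\E[\nabla\tr(\bW\bP)(\bU)\,\bU^\top]$.

The first equation and $\|\bR_1\|\leq1/4$ imply
\begin{equation}\label{eq:W}
\|\bW\|_F\lesssim r+\sqrt\gamma\,d .
\end{equation}
Now form the sum $\langle J\bh,\dot{\bR}_1\rangle+\bh^\top\dot{\bR}_2+\tr(\bD\dot{\bR}_3)$, which is $O_*(rd)$. The terms $\pm2\langle J\bh,\bW\rangle$ cancel. Using \eqref{eq:W} for the remainders, we get
\begin{equation}\label{eq:energy}
\mathcal Q:=\|J\bh\|_F^2+\E[\bm\eta^\top\bQ\bm\eta]+\tr\big(\bD^2(\bm H+2J^*J)\big)\lesssim rd+\gamma^{3/2}d^2 .
\end{equation}
All three terms of $\mathcal Q$ are nonnegative, and the last is at least $\gamma\|\bD\|_F^2/2$ by \eqref{eq:HJ}. Since $w\leq1/2$ and $\bh=\bm\eta-\bD\bU$,
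\[
\bh^\top\bm H\bh\leq\tfrac12\E[\bh^\top\bQ\bh]
\leq\E[\bm\eta^\top\bQ\bm\eta]+\E[(\bD\bU)^\top\bQ\bD\bU]\lesssim\mathcal Q .
\]
The last step uses $\|\bQ\|\lesssim\gamma$. Adding $\|J\bh\|_F^2$ and using \eqref{eq:HJ} again, we obtain $\gamma d^2\lesssim\mathcal Q$. Thus \eqref{eq:energy} yields
\[
\gamma d^2\lesssim rd+\gamma^{3/2}d^2 .
\]

Fix $\gamma=N^{-c_1}$ so small that the last term can be absorbed on the left and that \eqref{eq:three} holds. From now on $1/\gamma\lesssim1$. Then $d\lesssim r$, and $\|\bW\|_F\lesssim r$ by \eqref{eq:W}. The linear map $(\bh,\bD,\bW)\mapsto\dot{\bR}$ acts between spaces of equal dimension. It is therefore invertible, with inverse of norm $\lesssim1$.

\medskip
\noindent\emph{Step 4: a duality bound.}
Let $\bR_0$ be the restriction of $\bR$ to $\sigma=0$. By \eqref{eq:all}, (P2), and Step 3, there is $2\leq\Lambda_0\lesssim1$ that bounds $\|\bR_0'(\bm0)^{-1}\|$ and the first two derivatives of $\bR_0$ on the unit ball.

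Suppose in addition that $\sqrt{\Pi(\bth)}\leq1/(4\Lambda_0^3)$. Then $\bxi\mapsto\bxi-\bR_0'(\bm0)^{-1}\bR_0(\bxi)$ maps the ball of radius $1/(2\Lambda_0^2)$ into itself with Lipschitz constant $1/2$. Its fixed point gives a parameter $\tilde{\bth}\in\mathcal O$ with the same $\tau$, with $\Pi(\tilde{\bth})=0$, and with $\bY\preceq4\tilde{\bY}$. Tildes denote quantities at this parameter.

For $\by\in\mathcal K$, the convexity of $\tilde L$ on $\mathcal K$ and the vanishing of the residuals give
\[
\tilde L(\by)\geq\E\big[\tilde L(\tilde{\bV})+\nabla\tilde L(\tilde{\bV})^\top(\by-\tilde{\bV})\big]
\geq\tau\E[F(\tilde{\bV})]-(n+1)-p\gamma .
\]
By \eqref{eq:three}, $\tau\E[F(\tilde{\bV})]\geq\tau F(\bmu)-1$. Hence
\begin{equation}\label{eq:dual}
\tr\big(\tilde{\bY}\bS_\tau(\by)\big)+\tau\big(F(\bmu)-F(\by)\big)\leq N\qquad(\by\in\mathcal K).
\end{equation}
If $\tau\geq1$, then $\bS_\tau\succeq\bm O$ on $\mathcal K$, and \eqref{eq:dual} gives $F(\bmu)-F^\star\leq N/\tau$. For any $\tau$, take $\by=\bm0$ and note that $F(\bm0)-F(\bmu)\leq1$ by (A2). This gives $\tr(\tilde{\bY}\bS_\tau(\bm0))\leq N+\tau$, and hence the stated bound on $\bY$.

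\medskip
\noindent\emph{Step 5: dependence on $\tau$.}
We have $\|\bm E\|=\tau Y_{n+1,n+1}\leq4\tau\tilde Y_{n+1,n+1}$. If $\tau\leq2$, Step 4 gives $\tau\tilde Y_{n+1,n+1}\leq N+2$. If $\tau>2$, we use $\tilde{\bY}=(\E[\bS_\tau(\tilde{\bV})])^{-1}$ and $\tilde{\bV}\in\B$ to get
\[
\tau\tilde Y_{n+1,n+1}=\frac{\tau}{\tau-\E\|\tilde{\bV}\|^2}\leq2 .
\]
So $\|\bm E\|\lesssim1$ in both cases. By \eqref{eq:pert}, \eqref{eq:all}, and (P2),
\begin{equation}\label{eq:Rbound}
\bR\text{ and its first two derivatives are $O_*(1)$ on the unit ball.}
\end{equation}
The function $\chi=\ln\tau$ changes by $2\ln(1+\sigma)$. Thus $\Phi'(\bm0)$ is block triangular with diagonal blocks $\bR_0'(\bm0)$ and $2$, and its inverse is $O_*(1)$. Choose $\Lambda=N^{c_2}$ larger than all these bounds, than $\gamma^{-2}$, and than $4\Lambda_0^3$. Then all the assertions hold. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

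Put $\chi:=\ln\tau$ and $\alpha:=1/(m\delta)$. Note that $\Lambda\lesssim1$ and $1/\delta\lesssim1$. Until $m$ is fixed, the implied constants do not depend on it.

\medskip
\noindent\emph{Step 1: the EM step has the form \eqref{eq:inexact}.}
Let $\bth\in\mathcal N$. Write $G=G_0(\hat{\bth})$, where $G_0:=\tau(1-u+u^2)$ and $u:=\Pi/\delta$. Then
\[
\bm a:=\grad\ln G_0(\bth)=\grad\chi-\frac{1-2u}{1-u+u^2}\,\frac{\grad\Pi}{\delta}.
\]
We have $0\leq u\leq4\delta\Lambda^4\leq1$, so the first fraction differs from one by at most $3u$. By \eqref{eq:gradbound},
\begin{equation}\label{eq:err1}
\|\delta\bm a+\grad\Psi\|\leq48\delta^2\Lambda^7\leq\frac{\delta}{16\Lambda}.
\end{equation}

By \eqref{eq:Rbound}, the polynomial $\bxi\mapsto G_0(\bth\oplus\bxi)/G_0(\bth)$ is $O_*(1)$ on the unit ball. Its homogeneous parts are bounded by (P2). Substituting $\hat{\bth}=\bth\oplus\iota(\bze)$ and using \eqref{eq:iota}, we find that every sample satisfies
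\[
\frac{G(\bX)}{G_0(\bth)}=1+\langle\bm a,\bze\rangle+O_*\big(\|\bze\|^2(1+\|\bze\|)^{j}\big)
\]
for some $j$ depending only on $k$.

Each coordinate of $\bze$ is an average of $m$ independent centered variables whose moments are bounded by constants depending only on their order. Hence $\E_p\|\bze\|^i\lesssim m^{-i/2}$ for $i\leq j+3$. By \eqref{eq:score}, if $m$ exceeds a suitable power of $N$,
\[
\E_q[\bze]=\frac{\E_p[G\bze]}{\E_p[G]}=\frac{\bm a/m+O_*(m^{-3/2})}{1+O_*(m^{-1})}=\frac{\bm a}m+O_*(m^{-3/2}).
\]
By \eqref{eq:iota}, the EM step is therefore
\[
\iota(\E_q[\bze])=\alpha\big(\delta\bm a+O_*(m^{-1/2})\big).
\]
Fix $m=N^{c_3}$ so large that the last remainder is at most $\delta/(16\Lambda)$ and that $\alpha\leq1/(16\Lambda^2)$. With \eqref{eq:err1}, we obtain \eqref{eq:inexact} with $\|\bm e\|\leq\delta/(8\Lambda)$. This is half of the permitted error.

\medskip
\noindent\emph{Step 2: the starting point.}
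Let $s$ be so small that $\sqrt{(p+2)s}\leq\kappa^{-2}$ and $\tau^{(0)}\leq1$. Since $\|\bS(\by)-\bS(\bm0)\|\leq\kappa\|\by\|$ on $\B$, we have $\bth^{(0)}\in\mathcal O$.

At this point $\E[\bV]=\bm0$ and $\E[\bV\bV^\top]=s\bI$. The last diagonal entry of $\bY\bar{\bS}$ is $\frac{\gamma}{2s}(\tau-ps)=1$. The last diagonal entry of $\bS_\tau$ contributes nothing to $\bm g$ or $\bm\Gamma$, and exactly $\gamma\bI$ to $\bm T$. All other contributions to the residuals \eqref{eq:res} are $O_*(\kappa^4\sqrt s)$. Thus $\Pi(\bth^{(0)})\lesssim\kappa^8s$. For large $c_4$ this is at most $\delta^2$, so $\bth^{(0)}\in\mathcal N$.

Proposition \ref{prop:track} now shows that $\bth^{(t)}\in\mathcal N$ for all $t$, and that
\[
\ln\tau^{(t)}\geq-c_4\ln(N\kappa)-1+\frac{t}{2m\Lambda^2}.
\]
Statements (a) and (b) follow from Proposition \ref{prop:regular}.

\medskip
\noindent\emph{Step 3: rounding.}
Fix $k$. For $\bth\in\mathcal N$, put $\omega:=\ln(N\kappa)+|\ln\tau|$. We have $\|\bmu\|\leq1$ and $\bSi\preceq\bI$, because the ellipsoid lies in $\B$. Proposition \ref{prop:regular} gives $\|\bY\|\leq e^{O(\omega)}$.

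Consequently, $\bar{\bS}$ and $\bar{\bm H}:=\E[w(\bU)\nabla^2L(\bV)]+\bm\Gamma$ have norms at most $e^{O(\omega)}$. The bounds on the residuals give
\[
\bY^{1/2}\bar{\bS}\bY^{1/2}\succeq\tfrac12\bI,\qquad\bSi^{1/2}\bar{\bm H}\bSi^{1/2}\succeq\tfrac12\gamma\bI .
\]
So the eigenvalues of $\bY$ and $\bSi$ are at least $e^{-O(\omega)}$.

It follows that rounding $\bth^+$ to $O(\omega)$ binary places changes its local coordinates by at most $\alpha\delta/(8\Lambda)$. Then \eqref{eq:inexact} still holds, and Step 2 applies to the rounded sequence. Each step changes $\ln\tau$ by at most one, so $\omega=O(t+\ln(N\kappa))$ at iteration $t$. By Proposition \ref{prop:closed}, each iteration evaluates a rational map of bounded degree at a point of polynomial bit length. This proves (c). \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:lcp}}\label{app:lik}

After an orthogonal change of variables within each pair, the $\bX'_l$ are independent $\mathrm N(\bm0,\bSi)$ vectors, independent of the remaining variables. So the integral \eqref{eq:f} factorizes. Let $\Pi_1$ be the first term of \eqref{eq:Pi2}, and put $w_i:=\mu_i^2/v_i$ and $\pi_j:=v_jv_{n+j}$. Up to constants, the factors are as follows.
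\begin{itemize}
\item The observations on $\bX_1$ and $\bX_2$ give $\det(\bm A\bSi\bm A^\top)^{-1}e^{-\Pi_1}$.
\item By the Cauchy--Binet formula, the determinant in \eqref{eq:G2} is affine in each $(x'_{1,i})^2$. Its expectation is thus $\det(\bm A\bSi\bm A^\top)$.
\item The vectors $\bX_3$, $\bX_4$, and $\bX_2'$ give $\prod_iv_i^{-1/2}e^{-w_i/2}$, $\prod_iv_i(1+w_i)$, and $\prod_iv_i^{-1/2}$, respectively.
\item The characteristic function of $X'_{l,j}X'_{l,n+j}$ at one is $(1+\pi_j)^{-1/2}$. Hence $\bX_3'$ and $\bX_4'$ together give $\prod_j\pi_j/(1+\pi_j)$.
\item The vector $\bX_5'$ gives $\prod_j\pi_j^{-1/2}v_{2n+j}^{\delta/\sqrt n}$.
\end{itemize}
Their product is a constant multiple of $e^{-\Pi+\delta\chi}$.

With $\bz,\nu_i,\lambda_i$ as in Algorithm \ref{alg:lcp}, differentiation gives
\[
v_i\frac{\partial f}{\partial\mu_i}=2(\mu_i-z_i)+\nu_i\mu_i,\qquad
2v_i^2\frac{\partial f}{\partial v_i}=-2(z_i-\mu_i)^2-\nu_i\mu_i^2+\lambda_iv_i .
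\]
Substitution into \eqref{eq:update} completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lcp}}\label{app:lcp}

All constants in this subsection are absolute. Let $\mathcal O:=\{\bth\mid\bmu>\bm0\}$. We first show that $(\Pi,\chi,\mathcal O)$ is $\Lambda$-regular for an absolute constant $\Lambda$.

Let $\rho$ be a small constant, and let $\bth\in\mathcal O$ satisfy $\Pi(\bth)\leq\rho^2$. Let $\bz$ be the minimizer in \eqref{eq:Pi2}, and put $\bm\omega:=\bSi^{-1/2}\bmu$ and $\bm u:=\bSi^{-1/2}\bz$. The functions $a$ and $b$ decrease up to $w=1$, increase afterwards, and have positive second derivatives at one. Hence, for all $i$ and $j$,
\begin{equation}\label{eq:near}
\omega_i=1+O(\rho),\qquad u_i=1+O(\rho),\qquad\pi_j=1+O(\rho).
\end{equation}
Near one we can write $a=\hat a^2$ and $b=\hat b^2$, where $\hat a$ and $\hat b$ are smooth and have positive derivatives.

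Let the rows of $\tilde{\bm A}$ be an orthonormal basis of the row space of $\bm A\bSi^{1/2}$. Then $\|\tilde{\bm A}\bm\omega\|\leq\rho$. For $\bxi=(\bh,\bD)$ with $\bD=\diag(\bm d)$, we have $\Pi(\bth\oplus\bxi)=\|\bR(\bxi)\|^2$, where
\begin{gather*}
\bR_1=\big(\tilde{\bm A}(\bI+\bD)^2\tilde{\bm A}^\top\big)^{-1/2}(\tilde{\bm A}\bm\omega+\tilde{\bm A}\bh)\in\R^{2n-1},\\
R_{2,i}=\hat a\Big(\frac{(\omega_i+h_i)^2}{(1+d_i)^2}\Big)\quad(i\in[3n]),\qquad
R_{3,j}=\hat b\big(\pi_j(1+d_j)^2(1+d_{n+j})^2\big)\quad(j\in[n]).
\end{gather*}
The function $\chi$ changes by $2n^{-1/2}\sum_j\ln(1+d_{2n+j})$.

On a ball of small constant radius, the mean stays positive and the first two derivatives of $\Phi=(\bR,\chi)$ are $O(1)$. For $\bR_1$ this follows from the power series of the inverse square root about $\bI$. The other components are built from smooth functions of disjoint groups of at most two coordinates.

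It remains to bound the inverse of $\Phi'(\bm0)$, which is a square matrix of order $6n$. For a direction $\bxi$, put $r:=\|\Phi'(\bm0)\bxi\|+\rho\|\bxi\|$. Differentiating the four components and using \eqref{eq:near}, we see that each of
\begin{equation}\label{eq:four}
\|\tilde{\bm A}\bh\|,\qquad\|\bh-\bm d\|,\qquad\Big(\sum_{j\in[n]}(d_j+d_{n+j})^2\Big)^{1/2},\qquad\frac1{\sqrt n}\Big|\sum_{j\in[n]}d_{2n+j}\Big|
\end{equation}
is $O(r)$.

Let $\bh'$ be the orthogonal projection of $\bh$ onto $\ker\tilde{\bm A}=\bSi^{-1/2}\mathcal L$. Then $\|\bh'-\bm d\|=O(r)$. By the definition of $\mathcal L$, the last $n$ coordinates of $\bh'$ are those of $\beta\bm u$ for a scalar $\beta$. The last bound in \eqref{eq:four} gives $\sqrt n|\beta|=O(r)$. So $\bh'':=\bh'-\beta\bm u$ also satisfies $\|\bh''-\bm d\|=O(r)$.

The vector $\bSi^{1/2}\bh''$ lies in $\mathcal L$ and its last $n$ coordinates vanish. It therefore has the form $(\by,\bm M\by,\bm0)$. Monotonicity gives $\sum_j\sqrt{\pi_j}\,h''_jh''_{n+j}=\by^\top\bm M\by\geq0$. With \eqref{eq:near} and \eqref{eq:four}, we conclude that
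\[
\|\bh''\|^2=\sum_j(h''_j+h''_{n+j})^2-2\sum_jh''_jh''_{n+j}\leq O(r^2)+O(\rho)\|\bh''\|^2 .
\]
For small $\rho$ this gives $\|\bh''\|=O(r)$, and hence $\|\bxi\|=O(r)$. Decreasing $\rho$ once more absorbs the term $\rho\|\bxi\|$ in $r$. Thus $\|\bxi\|=O(\|\Phi'(\bm0)\bxi\|)$, and the triple is $\Lambda$-regular for an absolute constant $\Lambda\geq1/\rho$.

Take $\delta:=1/(2\Lambda^3)$, an integer $m\geq256\Lambda^4$, and $\alpha:=1/m$. On $\mathcal N$ we have $\|\grad f\|=\|\grad\Psi\|\leq5/2$ by \eqref{eq:gradbound}. So Proposition \ref{prop:step} applies. The EM step has the form \eqref{eq:inexact} with $\|\bm e\|\leq32/m\leq\delta/(4\Lambda)$.

Since the problem is centered, $\bm1\in\mathcal L$, and $\Pi=\chi=0$ at the start. By Proposition \ref{prop:track}, all iterates lie in $\mathcal N$ and $\chi(\bth^{(t)})\geq ct$, where $c:=\delta/(2m\Lambda^2)$.

By \eqref{eq:near}, $\bz>\bm0$, so the reported pair is strictly feasible. The last $n$ coordinates of $\bz$ are equal, and taking their geometric mean gives $z_{3n}^2=(1+O(\rho))e^{\chi/\sqrt n}$. Finally, for small $\rho$,
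\[
(\by^{(t)})^\top\bm s^{(t)}=\frac1{z_{3n}^2}\sum_{j\in[n]}u_ju_{n+j}\sqrt{\pi_j}\leq2n\,e^{-ct/\sqrt n}.
\]
This proves the theorem. \hfill$\Box$

\end{document}
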